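# THE CONTROL SETS THAT EXCLUDE THE LAVRENTIEV GAP FOR CONTROLLED-LINEAR PROBLEMS WITH A FREE END POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr U\subset\mathbb R^m$ be a Borel set and let $\Phi(v)\ge\max\{1,|v|\}$ be smooth and convex. We study the minimization of $\int_0^1\Lambda(s,y,u)\,ds$ subject to
$$y'=b(y)u,\qquad u\in\mathscr U,\qquad y(0)=X,$$
for real valued Lagrangians $\Lambda\ge\Phi$ that satisfy the usual Lipschitz Condition (S) in time. We prove that all such problems, with $b$ locally Lipschitz and $\Lambda$ continuous, have the same infimum over bounded and over integrable controls if and only if the vectors $v/\Phi(v)$, $v\in\mathscr U$, lie in a fixed multiple of the closed convex hull of the origin and a bounded part of $\mathscr U$. For every other control set we construct a counterexample with three state variables, no state constraint, and smooth autonomous data that are strictly convex and superlinear in the control. If arbitrary state constraints are allowed, the exact condition is obtained by replacing the convex hull with the star-shaped hull. We also find the exact condition when both state constraints and end costs are arbitrary.

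**Keywords.** Bounded controls; Control constraint; Convex hull; Lavrentiev phenomenon; Reparametrization; State constraint.

**2020 Mathematics Subject Classification.** 49N60, 49J45, 49J15.

## 1. Introduction

Consider the optimal control problem
$$\min F(y,u):=\int_0^1\Lambda(s,y(s),u(s))\,ds,\qquad y'=b(y)u,\quad y(0)=X,\quad u(s)\in\mathscr U,\quad y(s)\in\mathscr S,\tag{$\mathscr P$}$$
where the control $u$ is integrable. One speaks of the Lavrentiev phenomenon when the infimum increases if only bounded controls are admitted. In the calculus of variations, where $y'=u$, the examples of Manià [10] and of Ball and Mizel [3] show that this can happen for polynomial Lagrangians.

Those examples depend on time in an essential way. Alberti and Serra Cassano [1] excluded the phenomenon for autonomous, locally bounded Lagrangians. Their theorem was extended in [12] to Lagrangians that satisfy a Lipschitz condition in time, called Condition (S); see [4] for other conditions on the time dependence in the scalar case. The reparametrization method of Cellina, Ferriero and Marchini [5], developed in [11, 14], also preserves state constraints.

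The closest result to ours is that of Mariconda [13], who treats $(\mathscr P)$ itself. He excludes the phenomenon for any $\mathscr S$ and any locally bounded Borel $b$, under Condition (S), radial convexity and a local bound on $\Lambda$, provided that *the control set $\mathscr U$ is a cone*. Since he allows extended valued Lagrangians, his theorem also covers the sets that are star-shaped with respect to the origin.

We ask how far this hypothesis on $\mathscr U$ can be relaxed. The question goes beyond control constraints, because the linearity of the dynamics is a restriction only in combination with the shape of $\mathscr U$. A system with drift is of the form $y'=b(y)u$ with $\mathscr U=\{1\}\times V$. A system that is polynomial in the control is of this form with $\mathscr U$ the graph of a polynomial map. Some hypothesis is needed, since the second order examples of Cheng and Mizel [6] and of Sarychev [17] are control problems with drift. To our knowledge, the control sets that exclude the phenomenon have not been characterized before. The gap between ordinary and impulsive controls, studied for instance in [8, 15, 16], is a different question.

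Fix a growth function $\Phi$, for example $\Phi(v)=(1+|v|^2)^{q/2}$ with $q\ge1$. Let $\mathscr U_R:=\{v\in\mathscr U:|v|\le R\}$. Let $\mathrm{St}_R$ be the star-shaped hull of $\mathscr U_R$ with respect to the origin, and let $\mathrm{Co}_R$ be the closed convex hull of $\mathrm{St}_R$. The relevant conditions are the following.

- $(\mathrm{Co}_\Phi)$ There is $R\ge1$ such that $v\in R\,\Phi(v)\,\mathrm{Co}_R$ for all $v\in\mathscr U$.
- $(\mathrm{St}_\Phi)$ There is $R\ge1$ such that $v\in R\,\Phi(v)\,\mathrm{St}_R$ for all $v\in\mathscr U$.
- $(\mathrm M)$ The set $\mathscr U_{\max}:=\{v\in\mathscr U:\lambda v\notin\mathscr U\text{ for all }\lambda>1\}$ is bounded.

Consider real valued Lagrangians $\Lambda\ge\Phi$ that satisfy Condition (S). We prove that *all* the problems in a row of the following table are free of the phenomenon if and only if $\mathscr U$ satisfies the condition in the last column.

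| State constraint | End cost | Data | Condition on $\mathscr U$ |
|---|---|---|---|
| none | none | $b$ locally Lipschitz, $\Lambda$ continuous | $(\mathrm{Co}_\Phi)$ |
| arbitrary | none | Borel, locally bounded | $(\mathrm{St}_\Phi)$ |
| arbitrary | arbitrary | Borel, locally bounded | $(\mathrm{St}_\Phi)$ and $(\mathrm M)$ |

The remaining case, with an arbitrary end cost and no state constraint, is not classified here.

The main point is the necessity in the first row. We have to construct a smooth autonomous counterexample, with no state constraint and no final condition, from a set about which we know only that it violates $(\mathrm{Co}_\Phi)$. A competitor may be able to stop, go back and correct its position at little cost. Our Lagrangian has the same form as Manià's, but the dynamics is built on a Cantor-like hierarchy of intervals, on which two state variables are active alternately. A competitor that follows the reference path at high speed on one generation of intervals is forced to do the same on the next. Cantor sets have been used in other ways to produce singular minimizers [7] and Lavrentiev gaps for multiple integrals [2].

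Section 6 gives some consequences for problems with no end cost. For instance, in the absence of state constraints, driftless dynamics that are quadratic in the control never produce the phenomenon, whereas cubic ones can. With state constraints, quadratic ones already can. The cone $[0,+\infty[^2$ cannot be replaced by $[\varepsilon,+\infty[\times[0,+\infty[$ for any $\varepsilon>0$, however coercive the Lagrangian is required to be.

## 2. Assumptions, the gap and the conditions on the control set

### 2.1. Basic Assumptions

We work on $I=[0,1]$ and assume the following throughout.

- $\mathscr U\subset\mathbb R^m$ is a nonempty Borel set, $\mathscr S\subset\mathbb R^n$ and $X\in\mathscr S$.
- $b:\mathbb R^n\to L(\mathbb R^m;\mathbb R^n)$ and $\Lambda:I\times\mathbb R^n\times\mathbb R^m\to[0,+\infty[$ are Borel and bounded on bounded sets.
- $\Phi\in C^\infty(\mathbb R^m)$ is convex and $\Phi(v)\ge\max\{1,|v|\}$.

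A pair $(y,u)\in W^{1,1}(I;\mathbb R^n)\times L^1(I;\mathbb R^m)$ is *admissible*, written $(y,u)\in\mathscr A$, if
$$y'=b(y)u\ \text{ and }\ u\in\mathscr U\ \text{ a.e.},\qquad y(0)=X,\qquad y(I)\subset\mathscr S,\qquad F(y,u)<+\infty .$$
Problem $(\mathscr P)$ is to minimize $F$ on $\mathscr A$. Given an *end cost* $g:\mathbb R^n\to[0,+\infty]$, problem $(\mathscr P_g)$ is to minimize $F(y,u)+g(y(1))$ on $\mathscr A$.

### 2.2. Notation

We write $B_R$ for the closed ball of radius $R$ about the origin and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. We set $\Phi_q(v):=(1+|v|^2)^{q/2}$ for $q\ge1$, and
$$\mathscr U_R:=\mathscr U\cap B_R,\qquad \mathrm{St}_R:=\{0\}\cup\{tv:t\in[0,1],\ v\in\mathscr U_R\},\qquad \mathrm{Co}_R:=\overline{\mathrm{co}}\,(\{0\}\cup\mathscr U_R).$$

### 2.3. Gap at a pair and phenomenon

**Definition 2.1.** There is *no Lavrentiev gap* at $(y,u)\in\mathscr A$ if there is an *approximating sequence*, that is, a sequence $(y_k,u_k)\in\mathscr A$ such that:

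1. each $u_k$ is essentially bounded;
2. $F(y_k,u_k)\to F(y,u)$;
3. $(y_k,u_k)\to(y,u)$ in $W^{1,1}\times L^1$.

The *Lavrentiev phenomenon* occurs for $(\mathscr P)$, or for $(\mathscr P_g)$, if the infimum over $\mathscr A$ is strictly smaller than the infimum over the admissible pairs with bounded control. As usual, $\inf\emptyset=+\infty$.

Our counterexamples belong to the following class.

**Definition 2.2.** The data $(b,\Lambda)$ are *$\Phi$-regular* if:

- $b$ is $C^\infty$ and bounded, together with each of its derivatives;
- $\Lambda=\Lambda(y,v)$ is autonomous and $C^\infty$, with a positive definite Hessian in $v$;
- $\Lambda(y,v)\ge\Phi(v)$, and $\Lambda(y,v)/|v|\to+\infty$ as $|v|\to+\infty$, uniformly in $y$.

### 2.4. The condition on the time variable

We use the following condition, in the form in which it enters the proofs of [13]. Autonomous Lagrangians satisfy it trivially.

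**Condition (S).** For each $K\ge0$ there exist $\kappa,\beta\ge0$, $\gamma\in L^1(I)$ and $\varepsilon_*>0$ such that, for a.e. $s\in I$,
$$|\Lambda(s_2,y,v)-\Lambda(s_1,y,v)|\le\big(\kappa\Lambda(s,y,v)+\beta|v|+\gamma(s)\big)|s_2-s_1|$$
for all $s_1,s_2\in I\cap[s-\varepsilon_*,s+\varepsilon_*]$, $|y|\le K$ and $v\in\mathbb R^m$.

### 2.5. The conditions on the control set

Conditions $(\mathrm{Co}_\Phi)$, $(\mathrm{St}_\Phi)$ and $(\mathrm M)$ were stated in the Introduction.

**Remark 2.3.** Condition $(\mathrm{St}_\Phi)$ implies $(\mathrm{Co}_\Phi)$, and both remain true when $R$ increases. Since $R\Phi\ge1$, the inclusions they require are automatic for $v\in\mathscr U_R$. A cone satisfies $(\mathrm{St}_\Phi)$ with $R=1$, and it satisfies $(\mathrm M)$ because $\mathscr U_{\max}=\emptyset$.

## 3. Occurrence and non-occurrence of the gap

In the three theorems below $\mathscr U$ and $\Phi$ are fixed, and the other data vary.

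### 3.1. Problems without state constraints

**Theorem 3.1 (The convex hull criterion).** *The following are equivalent.*

(a) *Condition $(\mathrm{Co}_\Phi)$ holds.*

(b) *Whenever $\mathscr S$ is open, $b$ is locally Lipschitz, and $\Lambda$ is continuous and satisfies* (S), *there is no Lavrentiev gap at any $(y,u)\in\mathscr A$ with $\Phi(u)\in L^1(I)$.*

(c) *The Lavrentiev phenomenon does not occur for any problem $(\mathscr P)$ with $\Phi$-regular data, $n=3$ and $\mathscr S=\mathbb R^3$.*

*Moreover, if* (a) *fails, there is a constant $C=C(\mathscr U,\Phi)$ such that for every $E\ge1$ some problem as in* (c) *satisfies*
$$\inf_{\mathscr A}F\le C,\qquad\qquad \inf\{F(y,u):(y,u)\in\mathscr A,\ u\in L^\infty\}\ge E.\tag{3.1}$$

### 3.2. Problems with state constraints

**Theorem 3.2 (The star-shaped hull criterion).** *The following are equivalent.*

(a) *Condition $(\mathrm{St}_\Phi)$ holds.*

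(b) *For all $\mathscr S$ and $b$, and all $\Lambda$ satisfying* (S), *there is no Lavrentiev gap at any $(y,u)\in\mathscr A$ with $\Phi(u)\in L^1(I)$.*

(c) *The Lavrentiev phenomenon does not occur for any problem $(\mathscr P)$ with $\Phi$-regular data, $n=m+1$ and $\mathscr S$ a closed half-space.*

**Theorem 3.3 (Arbitrary end costs).** *The following are equivalent.*

(a) *Conditions $(\mathrm{St}_\Phi)$ and $(\mathrm M)$ hold.*

(b) *Statement* (b) *of Theorem 3.2 holds with approximating sequences such that $y_k(1)=y(1)$.*

(c) *The Lavrentiev phenomenon does not occur for any problem $(\mathscr P_g)$ with $\Phi$-regular data, $n=m+1$, $\mathscr S$ a closed half-space, and $g$ bounded and lower semicontinuous.*

**Remark 3.4.** If $\Lambda\ge\Phi$, every admissible pair has $\Phi(u)\in L^1(I)$. Thus in each theorem (b) excludes the phenomenon for such Lagrangians, and in Theorem 3.3 it does so for every end cost. In particular (b) implies (c). For $\Phi=\Phi_1$ the requirement $\Phi(u)\in L^1(I)$ is automatic, so (b) then involves no growth assumption, as in [13].

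We prove (a)$\Rightarrow$(b) in Section 4. In Section 5 we prove that (c) fails whenever (a) does.

## 4. Proof of sufficiency

We slow the trajectory down to a fixed speed on a small set, as in [1]. For Theorem 3.3 we recover the lost time elsewhere, as in [5, 12]. For Theorem 3.1 we add the classical chattering approximation of relaxed controls [18].

### 4.1. A reparametrization lemma

**Lemma 4.1.** *Assume* (S) *and let $(y,u)\in\mathscr A$. Let $D_k\subset I$ be measurable and let $\lambda_k:I\to\,]0,+\infty[$ be integrable, with*
$$\lambda_k=1\text{ on }I\setminus D_k,\qquad\int_I\lambda_k\ge1,\qquad\varepsilon_k:=\int_{D_k}(1+\lambda_k)\to0.$$
*Let $\varphi_k(\tau):=\int_0^\tau\lambda_k$, let $\psi_k$ be the restriction of $\varphi_k^{-1}$ to $I$, and set*
$$y_k:=y\circ\psi_k,\qquad u_k:=(u/\lambda_k)\circ\psi_k,\qquad J_k:=I\cap\varphi_k(D_k).$$
*Then $y_k(0)=X$, $y_k(I)\subset y(I)$ and $y_k'=b(y_k)u_k$ a.e. Moreover $|J_k|\to0$, $(y_k,u_k)\to(y,u)$ in $W^{1,1}\times L^1$, and*
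$$\int_{I\setminus J_k}\Lambda(s,y_k,u_k)\,ds\to F(y,u).\tag{4.1}$$

*Proof.* Since $\varphi_k'>0$ a.e., the increasing function $\psi_k$ is absolutely continuous, and hence so is $y_k$. Put $T_kf:=(f\circ\psi_k)\psi_k'$. Then $u_k=T_ku$ and $y_k'=T_ky'=b(y_k)u_k$.

A change of variables gives
$$\|T_kf\|_1\le\|f\|_1,\qquad\|\psi_k'-1\|_1\le\varepsilon_k,\qquad|J_k|\le\varepsilon_k .$$
In particular $\psi_k$ tends uniformly to the identity. It follows that $T_kf\to f$ in $L^1$ for continuous $f$, and then for every $f\in L^1$ by density. This proves the convergence in norm.

The integral in (4.1) equals
$$\int_{[0,\psi_k(1)]\setminus D_k}\Lambda(\varphi_k(\tau),y(\tau),u(\tau))\,d\tau .$$
We have $|\varphi_k(\tau)-\tau|\le\varepsilon_k$. By (S) with $K=\|y\|_\infty$, for large $k$ replacing $\varphi_k(\tau)$ by $\tau$ changes this integral by at most $\varepsilon_k(\kappa F(y,u)+\beta\|u\|_1+\|\gamma\|_1)$. The domain of integration omits a subset of $I$ of measure at most $2\varepsilon_k$, and (4.1) follows. $\square$

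### 4.2. Proof of the implications (a)$\Rightarrow$(b)

We use the Jankov–von Neumann theorem [9, Theorem 18.1] in the following form: if $Z\subset\mathbb R^2$ is Borel, there is a Lebesgue measurable function, defined on the projection of $Z$ to the first axis, whose graph lies in $Z$.

Let $(y,u)\in\mathscr A$ with $\Phi(u)\in L^1(I)$. We may assume that $u$ is Borel, takes all its values in $\mathscr U$, and is not essentially bounded. Put $S_k:=\{s:|u(s)|>k\}$.

*i) Theorem 3.2.* Let $R$ be as in $(\mathrm{St}_\Phi)$. The selection theorem gives a measurable function $\lambda$ on $\{|u|>R\}$ such that
$$1\le\lambda\le R\,\Phi(u),\qquad u/\lambda\in\mathscr U_R.\tag{4.2}$$
In particular $\lambda$ is integrable. For $k>R$ apply Lemma 4.1 with $D_k=S_k$ and $\lambda_k=\lambda$ on $S_k$. Then $u_k\in\mathscr U\cap B_k$ a.e., and $|u_k|\le R$ on $J_k$. Since $\Lambda$ is bounded on $I\times y(I)\times B_R$, the energy on $J_k$ tends to $0$. By (4.1), $(y_k,u_k)$ is an approximating sequence.

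*ii) Theorem 3.3.* By $(\mathrm M)$, the values of $u$ lie outside $\mathscr U_{\max}$ on a set $\{|u|>R'\}$, which has positive measure. On this set select a measurable $\nu$ with $0<\nu<1$ and $u/\nu\in\mathscr U$. There are $N>1$ and a subset $Q$ of positive measure on which $|u|\le N$ and $1/N\le\nu\le1-1/N$.

Let $\lambda$ be as in (4.2). For large $k>\max\{N,R\}$, intersecting $Q$ with a suitable interval gives a set $Q_k\subset Q$ such that
$$\int_{Q_k}(1-\nu)=\int_{S_k}(\lambda-1).$$
Then $|Q_k|\le N\int_{S_k}\lambda\to0$. Apply Lemma 4.1 with $D_k=S_k\cup Q_k$, $\lambda_k=\lambda$ on $S_k$ and $\lambda_k=\nu$ on $Q_k$. Now $\varphi_k(1)=1$, so $y_k(1)=y(1)$. On $J_k$ we have $u_k\in\mathscr U$ and $|u_k|\le\max\{R,N^2\}$. We conclude as in Step *i*.

*iii) Theorem 3.1: relaxed controls.* Let $R$ be as in $(\mathrm{Co}_\Phi)$, and so large that $\mathscr U_R\ne\emptyset$. Put $\mathscr V:=\overline{\mathrm{co}}\,\mathscr U_R$, so that $\mathrm{Co}_R=\{tv:t\in[0,1],v\in\mathscr V\}$. We can therefore select $\lambda$ as in (4.2), with $\mathscr V$ in place of $\mathscr U_R$. As in Step *i*, Lemma 4.1 gives pairs $(y_k,u_k)$ with $|u_k|\le k$. This time $u_k\in\mathscr U$ on $I\setminus J_k$ and $u_k\in\mathscr V$ on $J_k$.

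*iv) Theorem 3.1: chattering.* Fix $k$. There are measurable functions $w_j$ such that
$$w_j=u_k\text{ on }I\setminus J_k,\qquad w_j\in\mathscr U_R\text{ on }J_k,\qquad w_j\to u_k\text{ weakly}^*\text{ in }L^\infty .$$
To obtain them, approximate $u_k$ uniformly on $J_k$ by simple functions with values in $\mathrm{co}\,\mathscr U_R$. Then replace each value $\sum_it_iv_i$ by a rapidly oscillating periodic function that equals $v_i$ for a fraction $t_i$ of its period.

Let $\mathscr N\subset\mathscr S$ be a compact neighbourhood of $y(I)$. Let $\tilde b$ be a globally $L$-Lipschitz extension of $b|_{\mathscr N}$, and let $y^j$ solve $(y^j)'=\tilde b(y^j)w_j$ with $y^j(0)=X$. Gronwall's lemma gives
$$\|y^j-y_k\|_\infty\le \exp(Lk)\,\sup_{s\in I}\Big|\int_0^sb(y_k)(w_j-u_k)\,d\tau\Big| .$$
The integrals on the right are equi-Lipschitz in $s$ and tend to $0$ pointwise as $j\to+\infty$, hence uniformly. So $y^j(I)\subset\mathscr N$ and $(y^j,w_j)\in\mathscr A$ for large $j$.

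Since $\Lambda$ is continuous, we can choose such a $j=j(k)$ with
$$\|y^j-y_k\|_\infty+\int_{I\setminus J_k}|\Lambda(s,y^j,w_j)-\Lambda(s,y_k,u_k)|\,ds\le\frac1k .$$
The energy of $(y^j,w_j)$ on $J_k$ is at most $|J_k|\max_{I\times\mathscr N\times B_R}\Lambda$, and $\|w_j-u_k\|_1\le2R|J_k|$. Hence $(y^{j(k)},w_{j(k)})$ converges to $(y,u)$ in energy and in $L^\infty\times L^1$. By the continuity of $b$, the trajectories converge in $W^{1,1}$ as well. $\square$

**Remark 4.2.** Step *i* also applies to the extended valued setting of [13, Theorem 3.1]. There $\mathscr U$ is a cone, and the effective domain of $\Lambda$ is independent of $s$ and star-shaped in $v$. Moreover $\Lambda$ is bounded on the part of $I\times y(I)\times\mathscr U_r$ where it is finite, for some $r>0$. It suffices to take $\lambda=|u|/r$. Thus radial convexity is not needed in that theorem.

## 5. Proof of necessity

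### 5.1. Auxiliary functions and a separation lemma

Fix $\omega\in C^\infty(\mathbb R;[0,1])$ with $\omega=1$ on $]-\infty,1/2]$ and $\omega=0$ on $[1,+\infty[$.

Let $\eta$ be the convolution of $r\mapsto(r-1/2)^+$ with an even mollifier supported in $[-1/4,1/4]$, and set $\eta_R(v):=R\,\eta(|v|/R)$. Then $\eta_R$ is smooth and convex, and
$$0\le\eta_R(v)\le|v|,\qquad\eta_R=0\text{ on }B_{R/4},\qquad\eta_R(v)\ge|v|/2\ \text{ for }|v|\ge R.\tag{5.1}$$

The first lemma is a form of the de la Vallée Poussin criterion.

**Lemma 5.1.** *For every $u_*\in L^1(I;\mathbb R^m)$ there is a smooth superlinear function $\Psi\ge0$, with positive definite Hessian, such that $\int_I\Psi(u_*)\le1$.*

*Proof.* By (5.1) there are $r_j\to+\infty$ with $\int_I\eta_{r_j}(u_*)\le2^{-j-1}$ for $j\ge1$. Take $\Psi:=\varepsilon\Phi_1+\sum_j\eta_{r_j}$ with $\varepsilon>0$ small. The sum is locally finite. $\square$

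The next lemma contains all the information on $\mathscr U$ that the main construction uses.

**Lemma 5.2.** *If $(\mathrm{Co}_\Phi)$ fails, there is a unit vector $\theta$ such that, for arbitrarily large $R$, there are $v\in\mathscr U$ and $p\in\mathbb R^m$ with*
$$\theta\cdot v\ge\tfrac12,\qquad p\cdot v\ge R\,\Phi(v),\qquad p\cdot w\le1\quad\forall w\in\mathscr U_R.\tag{5.2}$$

*Proof.* For each integer $R\ge1$ choose $v^R\in\mathscr U$ with $v^R/(R\Phi(v^R))\notin\mathrm{Co}_R$. Since $\mathrm{Co}_R$ is closed, convex and contains $0$, strict separation gives a vector $p$ satisfying the last two inequalities. By Remark 2.3, $|v^R|>R$. Take for $\theta$ a cluster point of $v^R/|v^R|$. $\square$

### 5.2. Proof of Theorem 3.1: the counterexample

Assume that $(\mathrm{Co}_\Phi)$ fails. Let $\theta$ be as in Lemma 5.2, fix $v_0\in\mathscr U$ with $\theta\cdot v_0\ge1/2$, and put $C:=\Phi(v_0)+3$. Given $E\ge1$, set $e:=2E\theta$. We construct $\Phi$-regular data satisfying (3.1). For $E>C$ they contradict (c).

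*i) Slots and gates.* We define two kinds of closed intervals by induction on $k\ge1$. The only *slot* of generation $1$ is $[0,1]$, and $\sigma_1:=1$.

Suppose that the slots of generation $k$ are given: they are finitely many, disjoint, and of common length $\sigma_k\le 1$. Choose $(R_k,v_k,p_k)$ satisfying (5.2), and an integer $N_k$, such that
$$R_k\ge\frac{2^{k+7}E}{\sigma_k},\qquad N_k\ge16\Big(2+\frac{2E^2}{\sigma_k}\Big).\tag{5.3}$$
Set
$$\rho_k:=2^{-k-1}\frac{\theta\cdot v_k}{\Phi(v_k)}\in\Big]0,\frac14\Big],\qquad\ell_k:=\frac{\sigma_k}{N_k},\qquad\sigma_{k+1}:=\frac{\ell_k}4 .$$
Divide each slot of generation $k$ into $N_k$ intervals $[a,a+\ell_k]$. In each of them,

- $[a,a+\rho_k\ell_k]$ is a *gate* of generation $k$;
- $[a+\ell_k/2,\,a+3\ell_k/4]$ is a *slot* of generation $k+1$.

The following properties hold by construction and induction.

(G1) Each slot of generation $k$ is at distance at least $\sigma_k$ from every gate of generation less than $k$. All gates are pairwise disjoint.

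(G2) Between any two gates of generation $k$ lies a slot of generation $k+1$.

(G3) The gates of generation $k$ have total length at most $\rho_k$.

*ii) The dynamics.* Let $\chi_k\in C^\infty(\mathbb R;[0,1])$ vanish outside the gates of generation $k$ and have integral $\rho_k\ell_k/2$ on each of them. For constants $c_k>0$ to be chosen, put
$$a_k:=\frac{p_k\cdot v_k}{e\cdot v_k}>0,\qquad H_k:=\tfrac12c_ka_k\rho_k\sigma_k .$$
By (5.2), $a_k\rho_k\ge2^{-k-2}R_k/E$. Hence, by (5.3),
$$c_k\le H_k/16.\tag{5.4}$$
Choose $c_1$ so that $H_1=1$. For $k\ge2$ choose $c_k$ successively so small that
$$c_k(|p_k|+a_k)\|\chi_k\|_{C^k}\le2^{-k},\qquad16E\,c_k|p_k|\le2^{-k}\min_{j<k}H_j.\tag{5.5}$$

Write $[k]:=1$ for odd $k$ and $[k]:=2$ for even $k$. For $i=1,2$ define
$$b_i(x):=\sum_{[k]=i}c_k\chi_k(x)\,p_k,\qquad h_i(x):=\sum_{[k]=i}c_ka_k\int_0^x\chi_k .$$
By (5.5) these functions are smooth and bounded, together with each of their derivatives. The state is $y=(x,z)=(x,z_1,z_2)\in\mathbb R^3$, the initial point is $X=0$, and the dynamics is
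$$x'=e\cdot u,\qquad z_1'=b_1(x)\cdot u,\qquad z_2'=b_2(x)\cdot u.\tag{5.6}$$
Since the gates are disjoint, $h:=(h_1,h_2)$ has the following property.

(G4) The function $h_{[k]}$ is nondecreasing. It increases by exactly $H_k/N_k$ across each gate of generation $k$, and by at least $H_k$ across each slot of generation $k$.

*iii) A reference pair.* For $\xi\ge0$, let $U(\xi):=v_k$ if $\xi$ belongs to a gate of generation $k$, and $U(\xi):=v_0$ otherwise. Then $e\cdot U\ge E$. The map
$$x\mapsto\int_0^x\frac{d\xi}{e\cdot U(\xi)}$$
is a Lipschitz homeomorphism of $[0,+\infty[$ with a.e. positive derivative. Its inverse $x_*$ is therefore absolutely continuous on $I$, and $x_*'=e\cdot U(x_*)$ a.e. Set
$$u_*:=U(x_*),\qquad y_*:=(x_*,h(x_*)).$$
By the definition of $a_k$, we have $h_i'(\xi)\,e\cdot U(\xi)=b_i(\xi)\cdot U(\xi)$ for all $\xi\ge0$. Thus $(y_*,u_*)$ solves (5.6).

By (G3), the time that $x_*$ spends in the gates of generation $k$ is at most $\rho_k/(e\cdot v_k)\le2^{-k}/\Phi(v_k)$. Therefore
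$$\int_I\Phi(u_*)\,ds\le\Phi(v_0)+1.\tag{5.7}$$

*iv) The Lagrangian.* Put
$$\delta_k:=\frac14\min\Big\{\frac{H_k}{N_k},H_{k+1}\Big\},\qquad M_k:=\frac{16E\,c_k|p_k|}{\delta_k^2H_k},\qquad\Theta:=\sum_{k\ge1}2M_k\,\eta_{R_k}.$$
The sum is locally finite because $R_k\to+\infty$. Thus $\Theta$ is smooth, convex and nonnegative, and
$$\Theta(v)\ge M_k|v|\quad\text{ for }|v|\ge R_k.\tag{5.8}$$
Let $\Psi$ be given by Lemma 5.1 for $u_*$, and define
$$\Lambda(x,z,v):=\Phi(v)+\Psi(v)+E\,\omega(z_1)+|z-h(x)|^2\,\Theta(v).$$
These data are $\Phi$-regular.

Along $(y_*,u_*)$ the last term vanishes. For $s\ge1/E$ we have $x_*(s)\ge1$, hence $h_1(x_*(s))\ge H_1=1$, so the third term contributes at most $1$. With (5.7) we obtain $F(y_*,u_*)\le C$. This is the first inequality of (3.1).

*v) The induction statement.* Let now $(y,u)\in\mathscr A$, $y=(x,z)$, satisfy $F(y,u)<E$. It remains to prove that $u\notin L^\infty$. We have
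$$\int_I|u|\le E,\qquad\int_I|x'|\le2E^2,\qquad\int_I|z-h(x)|^2\Theta(u)\le E.\tag{5.9}$$
Consider the following statement.

$(\mathrm I_k)$ *There is an interval $J=[s^-,s^+]\subset I$ such that $x(J)$ meets no gate of generation at most $k-2$, and*
$$z_{[k]}(s^+)-z_{[k]}(s^-)\ge H_k/2 .$$

Statement $(\mathrm I_1)$ holds. Otherwise $z_1<1/2$ on $I$, so that $\omega(z_1)=1$ and $F(y,u)\ge E$.

In Steps *vi–viii* we assume $(\mathrm I_k)$ and prove both $\|u\|_\infty>R_k$ and $(\mathrm I_{k+1})$.

*vi) The control is large near the reference path.* Write $\zeta:=z_{[k]}$ and
$$A:=\{s\in J:\ x(s)\text{ is in a gate of generation }k,\ \ |u(s)|>R_k,\ \ |z(s)-h(x(s))|\le\delta_k\}.$$
We claim that
$$\int_{J\setminus A}(\zeta')^+\,ds\le\frac3{16}H_k.\tag{5.10}$$

An index $j<k$ with $[j]=[k]$ satisfies $j\le k-2$, so $\chi_j(x)=0$ on $J$. Hence, a.e. on $J$,
$$\zeta'\le c_k\chi_k(x)\,p_k\cdot u+|u|\sum_{j>k}c_j|p_j| .$$
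By (5.5) and (5.9), the integral of the second term is at most $H_k/16$. For the first term, there are three cases at a.e. point of $J\setminus A$.

- If $x$ is in no gate of generation $k$, the term is $0$.
- If $|u|\le R_k$, it is at most $c_k\le H_k/16$, by (5.2) and (5.4).
- If $|u|>R_k$ and $|z-h(x)|>\delta_k$, then by (5.8) it is at most
$$\frac{c_k|p_k|}{\delta_k^2M_k}|z-h(x)|^2\Theta(u)=\frac{H_k}{16E}|z-h(x)|^2\Theta(u).$$

Integrating and using (5.9), we obtain (5.10). Since $\int_J\zeta'\ge H_k/2$, the set $A$ has positive measure. Thus $\|u\|_\infty>R_k$.

*vii) Many gates are visited in increasing order.* Let $\mu(s):=\max_{[s^-,s]}\zeta$ for $s\in J$. This function is nondecreasing and absolutely continuous, and $\int_J\mu'\ge H_k/2$. Moreover $\mu'=0$ a.e. on $\{\zeta<\mu\}$ and $\mu'=\zeta'$ a.e. on $\{\zeta=\mu\}$. By (5.10),
$$\int_{A\cap\{\zeta=\mu\}}\mu'\,ds\ge H_k/4.\tag{5.11}$$

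For a gate $G$ of generation $k$, put
$$A_G:=\{s\in A:\ \zeta(s)=\mu(s),\ x(s)\in G\}.$$
On $A_G$ we have $|\mu-h_{[k]}(x)|\le\delta_k$. By (G4), the set $\mu(A_G)$ lies in an interval of length $H_k/N_k+2\delta_k\le2H_k/N_k$. Since $\mu$ is monotone, $\int_{A_G}\mu'\le2H_k/N_k$. In view of (5.11), at least $N_k/8$ of the sets $A_G$ are nonempty.

List the corresponding gates from left to right, and keep the first, the third, and so on. We obtain gates $G_1,\dots,G_L$ with $L\ge N_k/16$, such that another gate of generation $k$ lies between $G_i$ and $G_{i+1}$. Choose $s_i\in A_{G_i}$. By (G4),
$$\mu(s_{i+1})-\mu(s_i)\ge H_k/N_k-2\delta_k>0 .$$
Hence $s_1<s_2<\dots<s_L$.

*viii) Proof of $(\mathrm I_{k+1})$.* By (5.3), $(L-1)\sigma_k>2E^2$. By (5.9), there is therefore an index $i$ such that
$$\int_{s_i}^{s_{i+1}}|x'|\,ds<\sigma_k .$$
The point $x(s_i)$ lies in a slot of generation $k$. By (G1), $x([s_i,s_{i+1}])$ meets no gate of generation at most $k-1$.

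Moreover $x(s_i)<x(s_{i+1})$, and by (G2) a slot of generation $k+1$ lies between these two points. At the times $s_i,s_{i+1}\in A$, *both* components of $z$ are within $\delta_k$ of those of $h(x)$. By (G4),
$$z_{[k+1]}(s_{i+1})-z_{[k+1]}(s_i)\ge H_{k+1}-2\delta_k\ge H_{k+1}/2 .$$
Thus $(\mathrm I_{k+1})$ holds on $[s_i,s_{i+1}]$.

*ix) Conclusion.* By induction, $\|u\|_\infty>R_k$ for every $k$, so $u\notin L^\infty$. This proves the second inequality of (3.1). $\square$

### 5.3. Proof of Theorems 3.2 and 3.3: the counterexamples

*i) Choice of the controls.* We choose a unit vector $\theta$ and vectors $v_k\in\mathscr U$, $k\ge0$, with $\theta\cdot v_k\ge1/2$ and $|v_k|\to+\infty$, as follows.

- If $(\mathrm{St}_\Phi)$ fails, we require $v_k\notin R_k\Phi(v_k)\mathrm{St}_{R_k}$ for some $R_k\ge4^k$.
- If instead $(\mathrm M)$ fails, we require $v_k\in\mathscr U_{\max}$.

In the first case $|v_k|>R_k$ by Remark 2.3. In both cases $\theta$ is obtained by passing to a subsequence along which $v_k/|v_k|$ converges.

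*ii) A polygonal constraint.* Put
$$t_k:=\frac{2^{-k-1}}{\Phi(v_k)}\quad(k\ge1),\qquad t_0:=1-\sum_{k\ge1}t_k,\qquad\tau_k:=\sum_{j\ge k}t_j .$$
Let $u_*:=v_k$ on $]\tau_{k+1},\tau_k]$, so that $\int_I\Phi(u_*)\le\Phi(v_0)+1$. Set $\xi_*(s):=\int_0^su_*$ and $\Gamma:=\xi_*(I)$. Since $\theta\cdot\xi_*'\ge1/2$, the map $\xi\mapsto\theta\cdot\xi$ is injective on the compact arc $\Gamma$.

Choose $f\in C^\infty(\mathbb R^m)$ nonnegative, constant outside a compact set, and with zero set $\Gamma$. For $y=(\xi,z)\in\mathbb R^m\times\mathbb R$ consider
$$\xi'=u,\qquad z'=\nabla f(\xi)\cdot u,\qquad X=0,\qquad\mathscr S=\{z\le0\},$$
$$\Lambda(y,v):=\Phi(v)+\Psi(v)+E\,\omega(2E\,\theta\cdot\xi).$$
Here $\Psi$ is given by Lemma 5.1 for $u_*$, and $E>\Phi(v_0)+3$. These data are $\Phi$-regular.

Along every trajectory $z=f(\xi)$, so the state constraint means that $\xi(I)\subset\Gamma$. With $y_*:=(\xi_*,0)$, the pair $(y_*,u_*)$ is admissible. Since $2E\,\theta\cdot\xi_*(s)\ge Es$, we have $F(y_*,u_*)\le\Phi(v_0)+3$.

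*iii) Crossing an edge.* Let $(y,u)\in\mathscr A$, and suppose that $\theta\cdot\xi$ reaches the value $\theta\cdot\xi_*(\tau_k)$. Consider the first time at which it does so, and the last earlier time at which it equals $\theta\cdot\xi_*(\tau_{k+1})$. On the open interval $O_k$ between these times, $\xi$ lies in the open edge $\xi_*(]\tau_{k+1},\tau_k[)$. Hence there is a scalar function $\alpha$ such that
$$u=\alpha\,v_k\ \text{ a.e. on }O_k,\qquad\int_{O_k}\alpha\,ds=t_k.\tag{5.12}$$

*iv) The case where $(\mathrm{St}_\Phi)$ fails.* Suppose that $u$ is bounded and $\xi\not\equiv0$. For all large $k$, (5.12) holds and $u\in\mathscr U_{R_k}$ a.e. Where $\alpha>0$ we have $v_k=u/\alpha$, so the choice of $v_k$ gives $1/\alpha>R_k\Phi(v_k)$. Therefore $t_k\le4^{-k}/\Phi(v_k)$, which is false for $k\ge2$.

Thus every admissible pair with bounded control has $\xi\equiv0$, and hence $F\ge E$. Statement (c) fails in Theorem 3.2, and also in Theorem 3.3 with $g=0$.

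*v) The case where $(\mathrm M)$ fails.* Let $g:=0$ at $y_*(1)$ and $g:=E$ elsewhere. If $(y,u)\in\mathscr A$ and $y(1)=y_*(1)$, then (5.12) holds for every $k\ge0$. Since $v_k\in\mathscr U_{\max}$, we have $\alpha\le1$, so $|O_k|\ge t_k$. The intervals $O_k$ are disjoint and $\sum_kt_k=1$. It follows that $|O_k|=t_k$ and $u=v_k$ a.e. on $O_k$, so $u$ is unbounded.

Every admissible pair with bounded control therefore pays the end cost $E$, and statement (c) of Theorem 3.3 fails. $\square$

## 6. Some explicit control sets

**Example 6.1 (Convex sets and drifts).** If $\mathscr U$ is closed and convex, then $\mathrm{St}_R=\mathrm{Co}_R$, so $(\mathrm{St}_\Phi)$ and $(\mathrm{Co}_\Phi)$ coincide. They hold when $0\in\mathscr U$. When $0\notin\mathscr U$, they hold if and only if there is $R$ such that every ray from the origin that meets $\mathscr U$ also meets $\mathscr U_R$. Indeed, $v=\lambda w$ with $w\in\mathscr U$ implies $\lambda\le|v|/\mathrm{dist}(0,\mathscr U)$. So for closed convex sets the growth function plays no role.

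The set $[\varepsilon,+\infty[\times[0,+\infty[$ fails this test for every $\varepsilon>0$, as the rays through the points $(\varepsilon,j)$ show. The strip $[-1,1]\times\mathbb R$ satisfies $(\mathrm{St}_\Phi)$ but not $(\mathrm M)$.

If $\mathscr U=\{1\}\times V$, with $V$ convex or not, then $\mathrm{Co}_R$ lies in the cone $\{(t,w):|w|\le Rt\}$. Thus, once a drift is allowed, *every* unbounded Borel set $V$ admits a counterexample, for every $\Phi$.

**Example 6.2 (Integer controls).** Let $\mathscr U=\mathbb Z^m$ with $m\ge2$. Since $v\in\sqrt m\,|v|\,\mathrm{Co}_1$ for all $v$, Condition $(\mathrm{Co}_\Phi)$ holds for every $\Phi$. The vectors $(j,1,0,\dots,0)$ show that $(\mathrm{St}_\Phi)$ fails for every $\Phi$. So the criteria with and without state constraints are different.

**Example 6.3 (Dynamics polynomial in the control).** Consider
$$y'=\sum_{1\le|\alpha|\le d}b_\alpha(y)\,w^\alpha,\qquad w\in L^d(I;\mathbb R^r).$$
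This is our setting with $u=\nu_d(w):=(w^\alpha)_{1\le|\alpha|\le d}$ and $\mathscr U=\nu_d(\mathbb R^r)$.

- For $d\ge2$, the equality $\nu_d(w)=\lambda\nu_d(\tilde w)$ with $w\ne0$ forces $\lambda=1$. Hence $(\mathrm{St}_\Phi)$ fails for every $\Phi$.
- For $d=2$, $|\hat w|=1$ and $\rho\ge1$, we have
$$\nu_2(\rho\hat w)=\frac{\rho^2+\rho}2\,\nu_2(\hat w)+\frac{\rho^2-\rho}2\,\nu_2(-\hat w).$$
The coefficients are nonnegative, with sum $\rho^2\le\sqrt r\,|\nu_2(\rho\hat w)|$. Hence $(\mathrm{Co}_\Phi)$ holds for every $\Phi$.
- For $d\ge3$, the expression $w_1^3-Rw_1^2$ is a linear function of $\nu_d(w)$. It is nonpositive on $\mathscr U_R$ and positive for $w_1>R$. Hence $(\mathrm{Co}_\Phi)$ fails for every $\Phi$.

For problems with no end cost, the largest degree that always excludes the phenomenon is therefore $1$ in the presence of state constraints. It is $2$ in their absence, under the regularity assumptions of Theorem 3.1.

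**Example 6.4 (Every critical exponent occurs).** Let $a>1$, $G(w):=|w|^a/(1+|w|^a)$ and $\mathscr U:=\{(w,G(w)):w\in\mathbb R\}$. We claim that each of $(\mathrm{St}_{\Phi_q})$ and $(\mathrm{Co}_{\Phi_q})$ holds if and only if
$$q\ge\frac a{a-1}.$$

The set $\mathrm{Co}_R$ is contained in the closed convex set $\{(v_1,v_2):|v_1|^a\le(1+R^a)v_2\}$. Hence $(w,G(w))\in\lambda\,\mathrm{Co}_R$ implies $\lambda^{a-1}\ge|w|^a/(1+R^a)$. This proves necessity.

Conversely, for $w\ge2$ there is $t\in\,]0,1]$ with $G(t)/t=G(w)/w$. Then $t^{a-1}\ge G(t)/t\ge1/(2w)$, so that
$$(w,G(w))=\frac wt\,(t,G(t)),\qquad\frac wt\le(2w)^{a/(a-1)} .$$
The case $w\le-2$ is symmetric, and the claim follows from Remark 2.3. Thus every number in $]1,+\infty[$ is the exact coercivity threshold of some planar control set.

## References

[1] G. Alberti, F. Serra Cassano, Non-occurrence of gap for one-dimensional autonomous functionals, in Calculus of Variations, Homogenization and Continuum Mechanics (Marseille, 1993), Ser. Adv. Math. Appl. Sci. 18, pp. 1–17, World Scientific, River Edge, NJ, 1994.

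[2] A. Kh. Balci, L. Diening, M. Surnachev, New examples on Lavrentiev gap using fractals, Calc. Var. Partial Differential Equations 59 (2020) 180.

[3] J. M. Ball, V. J. Mizel, One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation, Arch. Rational Mech. Anal. 90 (1985) 325–388.

[4] M. Borowski, P. Bousquet, I. Chlebicka, B. Lledos, B. Miasojedow, Discarding Lavrentiev's gap in non-autonomous and non-convex variational problems, arXiv:2410.14995.

[5] A. Cellina, A. Ferriero, E. M. Marchini, Reparametrizations and approximate values of integrals of the calculus of variations, J. Differential Equations 193 (2003) 374–384.

[6] C.-W. Cheng, V. J. Mizel, On the Lavrentiev phenomenon for optimal control problems with second-order dynamics, SIAM J. Control Optim. 34 (1996) 2172–2179.

[7] A. M. Davie, Singular minimisers in the calculus of variations in one dimension, Arch. Rational Mech. Anal. 101 (1988) 161–177.

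[8] M. Guerra, A. Sarychev, Fréchet generalized trajectories and minimizers for variational problems of low coercivity, arXiv:1402.0477.

[9] A. S. Kechris, Classical Descriptive Set Theory, Graduate Texts in Mathematics 156, Springer, New York, 1995.

[10] B. Manià, Sopra un esempio di Lavrentieff, Boll. Un. Mat. Ital. 13 (1934) 147–153.

[11] C. Mariconda, Equi-Lipschitz minimizing trajectories for non coercive, discontinuous, non convex Bolza controlled-linear optimal control problems, Trans. Amer. Math. Soc. Ser. B 8 (2021) 899–947.

[12] C. Mariconda, Non-occurrence of gap for one-dimensional non-autonomous functionals, Calc. Var. Partial Differential Equations 62 (2023); arXiv:2201.06155.

[13] C. Mariconda, Non-occurrence of the Lavrentiev gap for a Bolza type optimal control problem with state constraints and no end cost, Commun. Optim. Theory 2023 (2023) 12.

[14] C. Mariconda, Avoidance of the Lavrentiev gap for one-dimensional non-autonomous functionals with constraints, Adv. Calc. Var., published online 2024, doi:10.1515/acv-2023-0096.

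[15] M. Motta, M. Palladino, F. Rampazzo, Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology, arXiv:2603.06427.

[16] M. Motta, F. Rampazzo, R. Vinter, Normality and gap phenomena in optimal unbounded control, ESAIM Control Optim. Calc. Var. 24 (2018) 1645–1673.

[17] A. V. Sarychev, First- and second-order integral functionals of the calculus of variations which exhibit the Lavrentiev phenomenon, J. Dynam. Control Systems 3 (1997) 565–588.

[18] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.
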